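# Does Your Policy Gradient Agent Ever Arrive? Finite Length of Occupancy Measure Trajectories under Exact Softmax Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

The *Effort of Sequential Learning* (ESL) scores a reinforcement learning algorithm by the Wasserstein length of its path of occupancy measures. It presumes that the path ends somewhere. For softmax policy gradient, existing theory shows that values converge. This leaves open whether the policy converges when several actions are optimal or when parameters are shared between states. We prove that the path has finite length, so that the policy converges. The result holds in every finite discounted MDP and from every initialization, for tabular policies and for log-linear policies with rational features. It covers exact gradient flow, and exact gradient ascent with a constant step of at most $1/L$, where $L$ is the smoothness constant. For tabular policies and an initial state distribution of full support, every constant step is allowed and the limit is optimal. In all these cases the parameters decompose into a curve of finite length and finitely many orthogonal components that grow like $\log t$, $\log\log t$, and so on. The proof uses resolution of singularities to iterate an argument from the proof of Thom's gradient conjecture.

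## 1 Introduction

Nkhumise et al. (2024) proposed to compare Reinforcement Learning (RL) algorithms through the curves that they trace among occupancy measures. Their ESL divides the length of the curve by the distance between its endpoints. Their *Optimal Movement Ratio* (OMR) is the share of that length spent approaching the final policy. Both indices are defined for a run that stops at an optimal policy, and the authors identify this as a main limitation.

Softmax policy gradient, the basic algorithm of policy optimization, does not stop. Its values converge (Agarwal et al., 2021), but optimal policies are often not unique. The $5\times5$ gridworld of Nkhumise et al. already has 70 shortest routes to the goal. Convergence of values is compatible with drifting among these routes forever, and then ESL is infinite. With function approximation the limiting value may be suboptimal, and even less is known about the policy.

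The standard way to exclude such drift is the Łojasiewicz inequality, which requires the parameters to have an accumulation point. Softmax parameters must diverge in order to remove a bad action. Convergence of their direction would not be enough either, because tied actions are separated by lower-order terms.

This paper rests on two observations. *First*, the return is a rational function of exponentials of the parameters. This forces an escaping trajectory to follow a rational direction. *Second*, the motion orthogonal to that direction is again gradient ascent on a function of the same class, up to exponentially small errors. The argument can therefore be repeated until no motion is left.

**Contributions.** All results concern exact gradients, finite discounted MDPs, and tabular or rational log-linear features.

*1. Finite effort.* Under gradient flow, or gradient ascent with constant step at most $1/L$, the policy trajectory has finite length (Section 3.1). No assumption is made on gaps, ties, realizability or the initial state distribution.

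*2. Convergence to one optimal policy.* Tabular policy gradient with a full-support initial distribution converges to a single optimal policy, for every constant step size (Section 3.1).

*3. The shape of the trajectory.* In these settings the parameters have an expansion in iterated logarithms, although the objective is not concave (Section 3.2).

## 2 Preliminaries

**Markov Decision Processes.** We consider finite state and action spaces, a discount $\gamma\in[0,1)$, expected rewards $\bar{\mathcal R}(s,a)$ and an initial distribution $\mu$. Rewards and transition probabilities are arbitrary real data. The optimal return over all policies is $J^*$.

**Occupancy Measure.** A policy $\pi$ has occupancy measure
$$v_\pi(s,a)=(1-\gamma)\sum_{i\ge0}\gamma^i\,\mathbb P(s_i=s,a_i=a\mid\pi,\mu).$$
Its return is $\langle v_\pi,\bar{\mathcal R}\rangle/(1-\gamma)$.

**Wasserstein Distance and the Two Indices.** Fix any metric on state-action pairs, with 1-Wasserstein distance $\mathcal W_1$. For policies $\pi_0,\pi_1,\dots$, put $D_k=\mathcal W_1(v_{\pi_k},v_{\pi_{k+1}})$. After $N$ updates, ESL and OMR are
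$$\eta_N=\frac{\sum_{k<N}D_k}{\mathcal W_1(v_{\pi_0},v_{\pi_N})},\qquad \kappa_N=\frac{\sum_{k<N,\ k\in K^+}D_k}{\sum_{k<N}D_k},$$
where $K^+$ is the set of updates that reduce the distance to a reference policy.

**Softmax Policy Gradient.** Given features $\phi(s,a)\in\mathbb Q^n$, let
$$\pi_\theta(a\mid s)\propto\exp\langle\phi(s,a),\theta\rangle,\qquad\theta\in\mathbb R^n,$$
and let $J(\theta)$ be the return of $\pi_\theta$. One-hot features give tabular policies. Let $L>0$ bound $\|\nabla^2J\|$ on $\mathbb R^n$. We study three regimes, each from an arbitrary $\theta_0$.

- **(R1)** The flow $\dot\theta=\nabla J(\theta)$.
- **(R2)** The iteration $\theta_{k+1}=\theta_k+\alpha_k\nabla J(\theta_k)$ with $\alpha_k\equiv\alpha\in(0,1/L]$.
- **(R3)** The same iteration with any bounded steps $\alpha_k>0$, provided that $J(\theta_k)\to J^*$ and $\sum_k\alpha_k=\infty$.

In (R2) and (R3), put $t_k=\sum_{i<k}\alpha_i$ and $\theta(t_k)=\theta_k$, and interpolate linearly. In every regime $\theta(t)$ is then a Lipschitz curve on $[0,\infty)$.

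**Conventions.** The norm $|\cdot|$ is Euclidean. A statement holds *late* if it holds for all sufficiently large $t$. Differential inequalities hold almost everywhere. Positive constants $c,C$ may change between lines and never depend on $t$ or $k$.

## 3 Policy Gradient as a Trajectory of Finite Length

### 3.1 The Effort of Sequential Learning Is Finite

**Theorem 1 (Finite Effort).** *In each of (R1)–(R3), the curve $t\mapsto\pi_{\theta(t)}$ has finite length. Hence it converges to a policy $\pi_\infty$, and its occupancy measures trace a curve of finite $\mathcal W_1$-length.*

*In (R2) and (R3), if $\nabla J(\theta_0)\ne0$, then $\eta_N$ and $\kappa_N$ (with reference policy $\pi_\infty$) have finite limits.* (Proof in Appendix A.6)

**Corollary 1 (Tabular Policies).** *Let the policy be tabular and let $\mu$ have full support. For every constant step $\alpha>0$ and every $\theta_0$, the policies $\pi_{\theta_k}$ converge to a single optimal policy along a path of finite length.* (Proof in Appendix A.7)

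### 3.2 The Shape of the Trajectory

Write $\log^{(i)}$ for the logarithm iterated $i$ times.

**Theorem 2 (Iterated Logarithms).** *In each of (R1)–(R3), there are $m\in\{0,\dots,n\}$ and nonzero, pairwise orthogonal vectors $w_1,\dots,w_m\in\mathbb Q^n$ such that*
$$\theta(t)=\sum_{i=1}^m(1+o(1))\,w_i\log^{(i)}t+y(t).$$
*The $o(1)$ terms are scalars. The curve $y$ is orthogonal to every $w_i$ and has finite length.* (Proof in Appendix A.6)

The lower-order terms affect the policy. Take two decision states $s_1,s_2$ and an absorbing state, with uniform $\mu$ and $\gamma=1/2$. At $s_1$, one action leads to $s_2$ and the other terminates. At $s_2$, both actions terminate, and one of them has reward $-1$. All other rewards are zero, so both actions at $s_1$ are optimal.

Let $x$ be the probability of the penalized action and $z$ the probability of moving from $s_1$ to $s_2$. Then $J=-x(1+z/2)/3$, and the tabular flow gives
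$$\dot x=-\tfrac23x^2(1-x)^2(1+z/2),\qquad \dot z=-\tfrac13z^2(1-z)^2x .$$
Thus $x\asymp1/t$ and $z\asymp1/\log t$. The tie at $s_1$ is broken by a $\log\log t$ term. The remaining path length is not bounded by a constant times any positive power of $J^*-J$.

### 3.3 Extension to Other Objectives

**Definition 1 (Potentials).** A function is *exp-rational* if it equals $P/Q$, where $P$ and $Q\not\equiv0$ are finite sums $\sum_\xi c_\xi e^{\langle\xi,\theta\rangle}$ with $\xi\in\mathbb Q^n$ and $c_\xi\in\mathbb R$. A *potential* is a function $G=-\log(P/Q)$, with domain $\{Q\ne0,\ P/Q>0\}$.

By Cramer's rule, $J$ is exp-rational and its denominator has no zeros. In (R1) and (R2), the proof of Theorem 2 uses only this fact and the boundedness of $J$ and its first three derivatives. Theorem 2 and the finite length of the policy curve therefore hold, in these two regimes, for any such objective. One example is simultaneous softmax gradient play in a finite potential game.

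## 4 Analytical Challenges and Solutions

### 4.1 Gradients at infinity

The gap between $J$ and its limit can involve cancellations of any order, so its largest exponential terms need not describe it. The next statement holds whatever the cancellations are. It says that each point of the graph of a potential lies near a rational subspace that is almost tangent to the graph there.

**Proposition 1 (Rational Subspaces).** *For every potential $G$ there are $C\ge1$ and a finite family $\mathcal E$ of rational linear subspaces of $\mathbb R^{n+1}$ with the following property. For every $\theta$ in the domain of $G$ and every $R\ge1$, some $E\in\mathcal E$ satisfies*
$$\operatorname{dist}\big((\theta,G(\theta)),E\big)\le CR,\qquad \big|\operatorname{proj}_E(\nabla G(\theta),-1)\big|\le Ce^{-R}\big(1+|\nabla G(\theta)|\big).$$
(Proof in Appendix A.1)

### 4.2 Removing one direction at a time

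Given orthonormal vectors $\omega_1,\dots,\omega_j$, let $\Pi_i$ be the orthogonal projection onto $\{\omega_1,\dots,\omega_i\}^\perp$, with $\Pi_0=I$. Let $y_i=\Pi_i\theta$, and let $\ell_i(t)$ be the length of $y_i$ on $[0,t]$.

**Definition 2 (Flag).** The list $(\omega_1,\dots,\omega_j)$ is a *flag* if $\ell_{i-1}\to\infty$ and $y_{i-1}/\ell_{i-1}\to\omega_i$ for all $1\le i\le j$. The empty list is a flag.

We have $\dot\ell_i^2\le2\dot\ell_{i-1}\big(\dot\ell_{i-1}-\langle\omega_i,\dot\theta\rangle\big)$. By Cauchy–Schwarz, every flag therefore satisfies
$$\ell_i=o(\ell_{i-1}),\qquad1\le i\le j.\tag{1}$$

**Definition 3 (Driver).** Fix a flag of length $j$, and a potential $G$ whose domain contains $\theta(t)$ late. Write $y=y_j$, $\ell=\ell_j$ and $p=\Pi_j\nabla G(\theta(t))$. We call $G$ a *driver* of the flag if there are measurable $\nu,\varepsilon\ge0$ and a constant $c>0$ such that, late,

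- **(D1)** $|\dot y-\nu p|\le\varepsilon$;
- **(D2)** $\dot G\ge(1-e^{-c\ell})\,\nu|p|^2-\varepsilon$;
- **(D3)** $\int^\infty e^{c\ell}\varepsilon\,dt<\infty$;
- **(D4)** $G\to\infty$ and $G=O(1+|y|)$.

**Proposition 2 (A New Direction).** *For every driver there are $\lambda>0$, called its slope, and a unit vector $\omega$ with $\lambda\omega\in\mathbb Q^n$, such that*
$$y/\ell\to\omega,\qquad G/\ell\to\lambda,\qquad\int^t\nu\sim\ell/\lambda .$$
*In particular, $(\omega_1,\dots,\omega_j,\omega)$ is a flag.* (Proof in Appendix A.3)

**Proposition 3 (A New Driver).** *For this extended flag, either $\ell_{j+1}$ is bounded, or there is a driver whose slope $\lambda^+$ satisfies $\ell_{j+1}\sim(\log\ell_j)/\lambda^+$.* (Proof in Appendix A.4)

### 4.3 When time is discrete

In a narrow valley of the objective, a gradient step can differ from the flow by a constant fraction of its length. We show that the total length of such steps is small enough for (D3). This starts the induction.

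**Proposition 4 (The First Driver).** *In each of (R1)–(R3), either $\ell_0$ is bounded, or the empty flag has a driver whose slope $\lambda$ satisfies $\ell_0\sim(\log t)/\lambda$.* (Proof in Appendix A.5)

## 5 Related Works

For tabular softmax policy gradient, Agarwal et al. (2021) proved convergence of values. Mei et al. (2020) obtained an instance-dependent $O(1/k)$ rate, and Liu et al. (2024) allowed every constant step. Li et al. (2021) showed that convergence can take exponential time. Convergence of values determines the limiting policy when optimal actions are unique. For linear features, Mei et al. (2023) and Lin et al. (2025) give conditions for reaching the best arm of a bandit. *To our knowledge, neither convergence of the policy nor finite length was known in general, with ties or with linear features.*

Natural policy gradient is better understood. Its flow follows a central path and converges to a generalized maximum-entropy optimal policy (Müller and Cayci, 2024). That argument uses a convex structure in occupancy space that the ordinary gradient lacks.

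Gradient trajectories of analytic functions that have an accumulation point have finite length (Łojasiewicz, 1984; Absil et al., 2005). Lemma 2 below is a version of that argument. The closest method is the proof of Thom's gradient conjecture by Kurdyka et al. (2000). They find a characteristic exponent, divide the function by the matching power of the radius, and control the remainder with a small power of the radius. Propositions 2 and 3 adapt this scheme. *The new ingredients are a form of the scheme that can be iterated over several unbounded directions, its derivation from Proposition 1, and the treatment of discrete steps.*

In supervised learning, Soudry et al. (2018) found iterated logarithms for gradient descent on separable logistic regression, a convex problem. Ji and Telgarsky (2020) proved convergence of the parameter direction for homogeneous networks. *Theorem 2 requires neither convexity nor homogeneity.*

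## 6 Discussion and Future Works

In the regimes studied here, exact softmax policy gradient travels a finite distance. ESL and OMR are thus well defined for an entire run, with no stopping rule, even if the limit is suboptimal.

The result is qualitative. It does not bound the length in terms of the size of the MDP, and it does not identify which optimal policy is selected. It also does not cover sampled gradients, neural policies or irrational features. The last case would need a substitute for Proposition 1 with real exponents.

## A Theoretical Analysis

### A.1 Proof of Proposition 1

We use Hironaka's resolution of singularities in the following form (Bierstone and Milman, 1988, Corollary 4.9).

> For a nonzero real polynomial $f$ on $\mathbb R^n$, there are a real analytic manifold $Y$ and a proper surjective analytic map $\Phi:Y\to\mathbb R^n$ with the following property. Every point of $Y$ is the centre of local coordinates $z$ in which $f\circ\Phi$ is a monomial times a nowhere vanishing analytic function (a *unit*).

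If $P\equiv0$, the domain of $G$ is empty. Otherwise let $N$ be a common denominator of the exponents in $P$ and $Q$. We treat each of the $2^n$ closed orthants separately. On a given orthant, choose signs so that $x_i=e^{\pm\theta_i/N}\in(0,1]$. After multiplication by a common monomial, $P$ and $Q$ are polynomials in $x$.

Apply the theorem to $f=x_1\cdots x_nPQ$. By unique factorization of analytic germs, each of $x_1,\dots,x_n,P,Q$ also pulls back locally to a monomial times a unit. Cover the compact set $\Phi^{-1}([0,1]^n)$ by finitely many such charts. After shrinking and rescaling them, we may assume that $|z_k|<1$ on each chart, and that the units, their reciprocals and their first derivatives are bounded.

Let $\theta$ be in the domain of $G$, and let $z$ be a preimage of the corresponding $x$. Near $z$,
$$(\theta,G(\theta))=\sum_k(\xi_k,b_k)\log|z_k|+B(z).\tag{2}$$
Here the vectors $(\xi_k,b_k)\in\mathbb Z^{n+1}$ depend only on the chart, and $B$ and its derivative are bounded. Indices with a zero vector are omitted. For the other indices $z_k\neq0$, since $f(x)\ne0$.

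Apply $z_k\,\partial/\partial z_k$ to (2). The chain rule gives
$$|\langle\nabla G,\xi_k\rangle-b_k|\le C|z_k|(1+|\nabla G|).\tag{3}$$
Let $E$ be the span of the vectors $(\xi_k,b_k)$ with $|z_k|\le e^{-R}$. The first bound follows from (2). The second follows from (3), because only finitely many spanning sets occur. ∎

### A.2 Two lemmas

Fix a flag of length $j$ and a potential $G$. Write $y=y_j$, $\ell=\ell_j$ and $p=\Pi_j\nabla G$, and set $\ell_{-1}=\infty$.

**Lemma 1.** *There are $\delta,c,M>0$ with the following properties. Call a time admissible if $\theta(t)$ is in the domain of $G$ and $|G|\le\delta\ell_{j-1}$. At late admissible times:*

*(a) $|\langle\nabla G,\omega_i\rangle|\le e^{-c\ell_{i-1}}(1+|p|)$ for $1\le i\le j$.*

*(b) If $G\ge M$, then $|p|\ge c$.*

*(c) If $G\ge M(1+|y|)$, then $|p|\ge e^{cG}$.*

*In addition:*

*(d) Suppose that, along admissible times tending to infinity, $|y|\to\infty$, $y/|y|\to\omega$, $p\to w$ and $G/|y|\to\lambda\in(0,\infty)$. Then $|w|\ge\lambda$. If $|w|=\lambda$, then $\lambda\omega\in\mathbb Q^n$.*

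*Proof.* Take $C$ and $\mathcal E$ from Proposition 1. Consider the distances from the vectors $(\omega_1,0),\dots,(\omega_j,0),(0,1)$ to the members of $\mathcal E$. Choose $\sigma\in(0,1]$ no larger than any nonzero one of these distances. Put $\delta=\sigma/4$ and $\beta=\sigma/(4C)$.

*Claim.* At late admissible times, if $i\le j$ and $1\le R\le\beta\ell_{i-1}$, then the subspace $E$ given by Proposition 1 contains $(\omega_1,0),\dots,(\omega_i,0)$.

Suppose that $E$ contains the first $r-1$ of these vectors, where $r\le i$. Then
$$\operatorname{dist}((y_{r-1},G),E)\le CR\le\sigma\ell_{r-1}/4,$$
and also $|G|\le\sigma\ell_{r-1}/4$. Dividing by $\ell_{r-1}$ gives $\operatorname{dist}((\omega_r,0),E)\le\sigma/2+o(1)$. By the choice of $\sigma$, this distance is zero. The claim follows by induction on $r$.

(a) Take $R=\beta\ell_{i-1}$. The claim gives
$$|\langle\nabla G,\omega_i\rangle|\le Ce^{-\beta\ell_{i-1}}(1+|\nabla G|).$$
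Summing over $i$ shows that $1+|\nabla G|\le2(1+|p|)$ late, and (a) follows.

(b) Take $R=\beta G$. Then $E$ contains every $(\omega_i,0)$, so $\operatorname{dist}((y,G),E)\le\sigma G/4<G$. Hence $E$ is not contained in $\mathbb R^n\times\{0\}$, and it contains a vector $(\xi,1)$ with $\xi=\Pi_j\xi$. Since $\mathcal E$ is finite, $\xi$ can be taken from a fixed finite set. Proposition 1 gives
$$|\langle p,\xi\rangle-1|\le C'e^{-\beta G}(1+|p|).\tag{4}$$
For large $M$ this implies (b).

(c) With the same $E$, we now have $\operatorname{dist}((0,1),E)\le\sigma/4+1/M<\sigma$ for large $M$. So (4) holds with $\xi=0$, which gives (c).

(d) Take $R=\sqrt{|y|}$, to which the claim applies late. Pass to a subsequence on which $E$ is constant. By (a), $\nabla G\to w$. In the limit, $(\omega,\lambda)\in E$ and $(w,-1)\perp E$.

Thus $w$ lies in the rational affine subspace $\{q:(q,-1)\perp E\}$. Every $q$ in this subspace satisfies $\langle q,\omega\rangle=\lambda$, and hence $|q|\ge\lambda$. If $|w|=\lambda$, then $w=\lambda\omega$ is its point of least norm, and that point is rational. ∎

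**Lemma 2.** *Let $g$ be locally absolutely continuous with $g\to\infty$. Let $\nu\ge0$, and let $\varepsilon\ge0$ be integrable. Suppose that almost every late time is of one of two kinds:*

*(i) the time is admissible, $g=G$, $\ \dot\ell\le\nu|p|+\varepsilon$ and $\dot g\ge\frac12\nu|p|^2-\varepsilon$;*

*(ii) $\dot\ell\le\varepsilon$ and $\dot g\ge0$.*

*Then either $\ell$ is bounded or $g=O(1+|y|)$.*

*Proof.* Suppose that $g/(1+|y|)$ is unbounded. Choose a late $t_0$ such that
$$g(t_0)\ge1+M(2+|y(t_0)|),\qquad \tfrac2ce^{-cg(t_0)}+3\int_{t_0}^\infty\varepsilon<1 .$$
As long as $\ell(t)-\ell(t_0)\le1$, we have $g\ge g(t_0)-1\ge M(1+|y|)$. At times of kind (i), Lemma 1(c) then gives
$$\nu|p|\le e^{-cg}\nu|p|^2\le2e^{-cg}(\dot g+\varepsilon).$$
So $\dot\ell\le2e^{-cg}\dot g+3\varepsilon$ at times of both kinds. Integrating shows that $\ell(t)-\ell(t_0)$ never reaches $1$. ∎

### A.3 Proof of Proposition 2

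By (D4), $|y|\to\infty$ and $G=O(\ell)$. By (1), all late times are admissible, so $|p|\ge c$ late.

Fix a constant $K>1+\limsup G/|y|$ and put $\bar p=\min(|p|,K)$. Condition (D1) gives $\nu|p|^2\ge\bar p(\dot\ell-\varepsilon)$. With (D2), this yields
$$\dot G\ge(1-e^{-c\ell})\,\bar p\,\dot\ell-(K+1)\varepsilon.\tag{5}$$
Hence $G\ge c\ell-C$. Since $|y|\le\ell+C$, the ratio $G/|y|$ eventually stays in a compact subinterval of $(0,\infty)$.

**The ratio $G/|y|$ converges.** Suppose not. Choose $\lambda$ strictly between its lower and upper limits, with $\lambda^2$ irrational. There is then $\zeta\in(0,1)$ such that, late,
$$\big|G/|y|-\lambda\big|\le\zeta\quad\Longrightarrow\quad|p|\ge\lambda+\zeta .$$
Otherwise there would be times tending to infinity with $G/|y|\to\lambda$ and $\limsup|p|\le\lambda$. Lemma 1(d), applied to a subsequence, would give a rational vector of norm $\lambda$, which is impossible.

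Decrease $\zeta$ so that $\lambda-\zeta$ exceeds the lower limit. There are then arbitrarily late intervals on which $G/|y|$ moves from $\lambda$ to $\lambda-\zeta$ while staying between these values. On such an interval, (5) gives
$$\tfrac{d}{dt}\big(G-\lambda|y|\big)\ge-(K+1)\varepsilon .$$
Yet $G-\lambda|y|$ falls from $0$ to $-\zeta|y|$. This is a contradiction, because $\varepsilon$ is integrable and $|y|\to\infty$.

From now on, $\lambda$ denotes the limit of $G/|y|$.

**The curve is asymptotically radial.** Lemma 1(d) gives $\liminf\bar p\ge\lambda$. Integrating (5),
$$(\lambda-o(1))\,\ell\le\int^t\bar p\,d\ell\le(1+o(1))\,G=(\lambda+o(1))\,|y|\le(\lambda+o(1))\,\ell .$$
Therefore $|y|\sim\ell$ and $G\sim\lambda\ell$. Since $(\lambda-\bar p)_+\to0$, we also get
$$\int^t|\bar p-\lambda|\,d\ell=o(\ell).\tag{6}$$

**The direction converges.** Let $y/|y|\to\omega$ along times $t_r\to\infty$. By (6), there are times $t_r'$ with $\ell(t_r')/\ell(t_r)\to1$ and $|p(t_r')|\to\lambda$. As $|y|\sim\ell$, the direction also tends to $\omega$ along $t_r'$. Lemma 1(d) gives $\lambda\omega\in\mathbb Q^n$.

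The limit set of the continuous curve $y/|y|$ is thus countable. It is also nonempty and connected, so it is a single point.

**The integral of $\nu$.** By (D1) and $|p|\ge c$, we have $\nu=\dot\ell/|p|+O(\varepsilon)$. Also $\big|1/|p|-1/\lambda\big|\le C|\bar p-\lambda|$. Now (6) gives $\int^t\nu\sim\ell/\lambda$. ∎

### A.4 Proof of Proposition 3

Keep the notation $y,\ell,p$ of the given driver, and set $\omega_{j+1}=\omega$.

**Subtracting the linear part.** Define
$$F=G-\lambda\langle\omega,\theta\rangle .$$
This is a potential because $\lambda\omega$ is rational. By Proposition 2, $F=o(\ell)$. Decompose
$$p=(\lambda+b)\omega+q,\qquad b=\langle\nabla F,\omega\rangle,\qquad q=\Pi_{j+1}\nabla F .$$
Lemma 1(a), applied to $F$ and the extended flag, gives $|b|\le e^{-c\ell}(1+|q|)$ late. Hence
$$|p|^2\le C(1+|q|^2),\qquad|p|^2-\lambda\langle\omega,p\rangle\ge|q|^2-\lambda|b| .$$
Since $\dot F=\dot G-\lambda\langle\omega,\dot y\rangle$, conditions (D1) and (D2) yield
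$$\dot F\ge(1-Ce^{-c\ell})\,\nu|q|^2-\varepsilon_1,\qquad\varepsilon_1=C(\varepsilon+e^{-c\ell}\nu),$$
where we take $C\ge1$. By (D1) and $|p|\ge c$,
$$\nu\le C(\dot\ell+\varepsilon).\tag{7}$$
Keeping $\varepsilon_1$ fixed and decreasing $c$, we obtain, late,
$$\dot F\ge(1-e^{-c\ell})\,\nu|q|^2-\varepsilon_1,\qquad|\dot y_{j+1}-\nu q|\le\varepsilon_1,\qquad\int^\infty e^{c\ell}\varepsilon_1<\infty.\tag{8}$$
In particular, $F$ tends to a limit $F_\infty\in(-\infty,\infty]$.

**The next potential.** If $F_\infty=\infty$, let $\Psi(x)=x$. Otherwise let
$$\Psi(x)=-\log\big(1-e^{x-F_\infty}\big)\ \text{ for }x<F_\infty,\qquad\Psi(x)=\infty\ \text{ for }x\ge F_\infty.$$
In the second case $\Psi'=e^\Psi-1$ wherever $\Psi$ is finite.

Put $G^+=\Psi(F)$. It agrees with a potential wherever it is finite, and it tends to infinity along the curve.

Choose $\delta>0$ smaller than half the constant $c$ in (8), and smaller than the constant $\delta$ of Lemma 1 for $G^+$ and the extended flag. Define
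$$U=\{t:G^+<\delta\ell\},\qquad g=\min(G^+,\delta\ell).$$
The function $g$ is locally absolutely continuous late, and tends to infinity. Late times in $U$ are admissible for $G^+$, and satisfy $0<\Psi'(F)\le e^{\delta\ell}$. On $U$, set
$$p^+=\Pi_{j+1}\nabla G^+=\Psi'(F)\,q,\qquad\nu^+=\nu/\Psi'(F).$$
Put $\varepsilon^+=e^{\delta\ell}\varepsilon_1$. By (8), at late times in $U$,
$$|\dot y_{j+1}-\nu^+p^+|\le\varepsilon^+,\qquad\dot G^+\ge(1-e^{-c\ell})\,\nu^+|p^+|^2-\varepsilon^+,\tag{9}$$
and $\int^\infty e^{c\ell/2}\varepsilon^+<\infty$.

**Outside $U$, the curve $y_{j+1}$ has finite length.** If $F_\infty=\infty$, then $U$ contains all late times, since $F=o(\ell)$. Otherwise, late times outside $U$ satisfy $F_\infty-F\le2e^{-\delta\ell}$.

For a large integer $r$, let $I_r$ be the set of times outside $U$ with $r\le\ell<r+1$. If $I_r$ is nonempty, integrating the first inequality of (8) from $\inf I_r$ to infinity gives
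$$\int_{I_r}\nu|q|^2\le Ce^{-\delta r}.$$
By (7), $\int_{I_r}\nu\le C$. Cauchy–Schwarz gives $\int_{I_r}\nu|q|\le Ce^{-\delta r/2}$, which is summable in $r$. The assertion follows because $\dot\ell_{j+1}\le\nu|q|+\varepsilon_1$.

**The alternative.** Outside $U$ we have $\dot g=\delta\dot\ell\ge0$ almost everywhere. So Lemma 2 applies to the extended flag, with the integrable error $\varepsilon^++\mathbf 1_{U^c}\dot\ell_{j+1}$. Either $\ell_{j+1}$ is bounded, or
$$g=O(1+|y_{j+1}|)=o(\ell),$$
using (1). In the second case $U$ contains all late times and $g=G^+$. This gives (D4). Conditions (D1)–(D3) follow from (9), since $\ell_{j+1}\le\ell$. Thus $G^+$ is a driver.

**The growth rate.** In this second case, let $\tau=\int^t\nu$ and $\tau^+=\int^t\nu^+$. Proposition 2, applied to both drivers, gives
$$\tau\sim\ell/\lambda,\qquad\tau^+\sim\ell_{j+1}/\lambda^+,\qquad G^+\sim(\lambda^+)^2\tau^+ .$$
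If $F_\infty=\infty$, then $\nu^+=\nu$, which contradicts (1). Hence $F_\infty<\infty$, and
$$d\tau=(e^{G^+}-1)\,d\tau^+=\exp\big((1+o(1))(\lambda^+)^2\tau^+\big)\,d\tau^+ .$$
Integration gives $\log\tau\sim(\lambda^+)^2\tau^+$. Equivalently, $\log\ell\sim\lambda^+\ell_{j+1}$. ∎

### A.5 Proof of Proposition 4

**Smoothness.** Consider the log-probability of a feasible rollout with $i+1$ actions. Its derivatives in $\theta$ of orders one to three are $O(i+1)$. So, for $r\le3$, the $r$-th derivative of the probability is at most $C(i+1)^r$ times the probability. Summing against $\gamma^i$ shows that $J$ and its first three derivatives are bounded.

For (R3) we need a finer bound. Let $\Delta(s,a)=V^*(s)-Q^*(s,a)\ge0$. The performance difference identity reads $J^*-J=\sum_i\gamma^i\,\mathbb E\Delta(s_i,a_i)$. By Cauchy–Schwarz,
$$|\nabla J|+\|\nabla^2J\|\le C\sum_i(i+1)^2\gamma^i\,\mathbb E\Delta(s_i,a_i)\le C\sqrt{J^*-J}.\tag{10}$$
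Softmax policies have full support, so $J^*-J$ is either identically zero or everywhere positive. By (10), its square root is Lipschitz.

**The first potential.** Assume that $\ell=\ell_0\to\infty$. Let $J_\infty$ be the limit of $J$ along the flow or the iterates. It exists by monotonicity in (R1) and (R2), and equals $J^*$ in (R3). Put
$$h=J_\infty-J,\qquad G=-\log h,$$
so that $\nabla J=h\nabla G$.

In (R1), $h$ is positive along the curve and tends to zero. Conditions (D1)–(D3) hold with $\nu=h$ and $\varepsilon=0$.

In (R2) and (R3), write $u_k=\nabla J(\theta_k)$ and $h_k=h(\theta_k)$. No $u_k$ vanishes, since $\ell\to\infty$. In (R3), bound (10) and the Lipschitz property give
$$\|\nabla^2J\|\le C\sqrt{h_k}\quad\text{on the segment }[\theta_k,\theta_{k+1}].\tag{11}$$
In both regimes, then, $\alpha_k\|\nabla^2J\|\le1$ on late segments. So $J$ is nondecreasing along them, and
$$h_k-h_{k+1}\ge\tfrac12\alpha_k|u_k|^2.\tag{12}$$
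Thus $h>0$ late and $G\to\infty$.

Lemma 1(b) for the empty flag gives $|u_k|\ge ch_k$ late. With (12), this yields $G(\theta_{k+1})-G(\theta_k)\ge c\alpha_k|u_k|$. The steps have bounded length, so
$$h_k\le Ce^{-c\ell(t)}\qquad\text{for }t\in[t_k,t_{k+1}].\tag{13}$$

**Steps that depart from the flow.** Call step $k$ *good* if
$$|\nabla J(\theta(t))-u_k|\le h_k^{1/8}|u_k|\qquad\text{for all }t\in[t_k,t_{k+1}],$$
and *bad* otherwise. We claim that for small $\rho>0$,
$$\sum_{k\text{ bad},\ \rho/2<h_k\le\rho}\alpha_k|u_k|\le C\rho^{1/4}.\tag{14}$$
In (R3), all late steps are good by (11).

In (R2), let $H_k$ be the average of $\nabla^2J$ on the $k$-th segment, and put
$$d_k=u_{k+1}-u_k=\alpha H_ku_k,\qquad B_k=\alpha\langle u_k,H_ku_k\rangle .$$
We have $\|\alpha H_k\|\le1$, $|u_{k+1}|\le2|u_k|$ and $\|H_{k+1}-H_k\|\le C|u_k|$. Since $H_k$ is symmetric,
$$B_{k+1}-B_k=2|d_k|^2+\alpha\langle d_k,H_kd_k\rangle+O(|u_k|^3)\ge|d_k|^2-C|u_k|^3 .$$
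Moreover $|B_k|\le|u_k|^2\to0$. Summing from any index $r$ and using (12),
$$\sum_{k\ge r}|d_k|^2\le|u_r|^2+Ch_r^{3/2}.\tag{15}$$
On the $k$-th segment, $|\nabla J-u_k|\le|d_k|+C|u_k|^2$, and $|u_k|\le C\sqrt{h_k}$ by (12). A late bad step therefore has $|d_k|\ge\frac12h_k^{1/8}|u_k|$.

Now consider the indices with $\rho/2<h_k\le\rho$. By (12), those with $|u_k|>\rho^{3/4}$ have total length at most $2\rho^{1/4}$. If there are others, let $r$ be the first of them. Each bad index $k\ge r$ in this range satisfies
$$|u_k|\le\frac{|u_k|^2}{ch_k}\le C\rho^{-5/4}|d_k|^2 .$$
By (15), these steps have total length at most $C\rho^{-5/4}\rho^{3/2}$. This proves (14).

**The driver.** On good steps, take $\nu=h(\theta(t))$ and $\varepsilon=h_k^{1/8}\dot\ell$. Then (D1) holds, and late
$$\dot G=\langle\nabla J,u_k\rangle/h\ge(1-2h_k^{1/8})\,\nu|\nabla G|^2 .$$
With (13), this gives (D2).

On bad steps, take $\nu=0$ and $\varepsilon=\dot\ell$. Then (D1) is immediate, and (D2) holds because $\dot G\ge0$.

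For a small enough exponent, (D3) follows on good steps from (13). On bad steps it follows from (13) and (14), summed over dyadic $\rho$.

In all three regimes, Lemma 2 with $g=G$ now gives (D4).

**The growth rate.** Let $\lambda$ be the slope of this driver, and let $\tau=\int^th$. The integral of $h$ over bad steps is finite, by $h\le C|u_k|$ and (14). So $\tau=\int^t\nu+O(1)$. Proposition 2 gives $\tau\sim\ell/\lambda$ and $G\sim\lambda^2\tau$. Integrating $dt=e^G\,d\tau$ yields $\log t\sim\lambda^2\tau\sim\lambda\ell$. ∎

### A.6 Proofs of Theorems 1 and 2

**Theorem 2.** Start with Proposition 4, and then apply Propositions 2 and 3 alternately. A flag has at most $n$ vectors, so the process stops at a flag $(\omega_1,\dots,\omega_m)$ for which $\ell_m$ is bounded. If $\lambda_1,\dots,\lambda_m$ are the successive slopes, then
$$\langle\omega_i,\theta\rangle\sim\ell_{i-1}\sim\frac{\log^{(i)}t}{\lambda_i}.$$
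Take $y=y_m$ and $w_i=\omega_i/\lambda_i$. The vector $w_i=\lambda_i\omega_i/|\lambda_i\omega_i|^2$ is rational. ∎

**Theorem 1.** We first show that, for every $\xi\in\mathbb R^n$,
$$\int_0^\infty e^{-|\langle\xi,\theta\rangle|}\,|\langle\xi,\dot\theta\rangle|\,dt<\infty.\tag{16}$$
If $\xi$ is orthogonal to every $\omega_i$, the integrand is at most $|\xi|\dot\ell_m$. Otherwise let $i$ be the first index with $\langle\xi,\omega_i\rangle\ne0$. Then $\xi=\Pi_{i-1}\xi$, so $|\langle\xi,\theta\rangle|\ge c\ell_{i-1}$ late. The integrand is then at most $|\xi|e^{-c\ell_{i-1}}\dot\ell_{i-1}$. Both bounds are integrable, which proves (16).

Fix a state $s$. Write $\pi_a=\pi_\theta(a\mid s)$ and $\xi_{ab}=\phi(s,a)-\phi(s,b)$. Then
$$\dot\pi_a=\sum_b\pi_a\pi_b\langle\xi_{ab},\dot\theta\rangle,\qquad\pi_a\pi_b\le e^{-|\langle\xi_{ab},\theta\rangle|}.$$
By (16), the policy curve has finite length.

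The map $\pi\mapsto v_\pi$ is smooth on the compact convex set of policies, and hence Lipschitz. Also, $\mathcal W_1$ is at most the diameter of the state-action space times the total variation distance. So the occupancy curve has finite $\mathcal W_1$-length. In (R2) and (R3), this gives $\sum_kD_k<\infty$.

Finally, if $\nabla J(\theta_0)\ne0$, then $J_\infty>J(\theta_0)$, so $v_{\pi_\infty}\ne v_{\pi_0}$. The denominators of $\eta_N$ and $\kappa_N$ therefore have positive limits, and their numerators converge. ∎

### A.7 Proof of Corollary 1

It suffices to show that $J(\theta_k)\to J^*$, for then (R3) applies. This is known (Agarwal et al., 2021, for small steps; Liu et al., 2024, for all constant steps). For completeness we recall the argument of Agarwal et al., in a form valid for every constant step.

**Values converge.** Fix a state, and let $A_a$ be the current advantage of action $a$. The update adds $\beta_k\pi_aA_a$ to the logit $\theta_a$. Here $\beta_k$ is bounded above, and it is bounded away from zero because $\mu$ has full support. The sum of the logits at the state is conserved. With $Z$ the normalizer of the update, the new policy $\pi'$ satisfies
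$$\sum_a\pi'_aA_a=\frac1Z\sum_a\pi_aA_a\big(e^{\beta_k\pi_aA_a}-1\big)\ge c\sum_a(\pi_aA_a)^2 .$$
By policy improvement, the value of each state increases by at least this amount. So all values converge, each $A_a$ has a limit $A_a^\infty$, and $\pi_aA_a\to0$.

**The limit is optimal.** Suppose that $A_b^\infty>0$ for some action $b$. Then $\theta_b$ eventually increases while $\pi_b\to0$. Hence $\max_a\theta_a\to\infty$.

Let $A_a^\infty<0$. Then $\theta_a$ eventually decreases. If it were bounded, $\pi_a$ would be summable over the iterations. Each other logit would then change by a summable amount while below $\theta_a$, so all logits would be bounded below. This contradicts conservation of their sum. Hence $\theta_a\to-\infty$ and $\pi_a/\pi_b\to0$.

Let $A_a^\infty=0$. If $\theta_a\le\theta_b$ at a late iteration, then $\pi_aA_a\le\pi_bA_b$, so the inequality $\theta_a\le\theta_b$ persists. Let $\mathcal B$ be the set of actions with $A_a^\infty=0$ whose logits stay above $\theta_b$ at all late iterations. Then, late,
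$$\sum_{a\notin\mathcal B}\pi_aA_a\ge\pi_b\big(A_b^\infty-o(1)\big)>0 .$$
So $\sum_{a\in\mathcal B}\theta_a$ eventually decreases. Its terms are bounded below, and hence they are bounded. But every action outside $\mathcal B$ has probability tending to zero, so the largest logit eventually belongs to $\mathcal B$. This contradicts $\max_a\theta_a\to\infty$.

All limiting advantages are therefore nonpositive, so the limiting values are optimal. Theorem 1 in regime (R3) completes the proof. ∎
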